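# Sharp Error Constants for Rank Aggregation from Adversarially Corrupted Comparisons on Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask exactly how much accuracy is lost when an adversary tampers with pairwise comparisons. We work in the Bradley–Terry–Luce model with $n$ items, weight ratios at most a constant $b$, and $L$ comparisons on each edge of an Erdős–Rényi graph $G_{n,p}$ with $np\ge c\log n$, $c>1$. The adversary may add, delete or relabel a fixed fraction $\gamma<1/4$ of the edges at every item. Agarwal, Agarwal, Khanna and Patil (2020) obtained $\ell_1$ error $O(\sqrt{\log n/L})$ for $\gamma=O(\log(np)/\log n)$.

For every fixed $L\ge1$, and also for $L\to\infty$, we give a variational formula for the leading constant of the minimax $\ell_1$ error, and a polynomial-time algorithm that comes arbitrarily close to it. The upper and lower bounds match when $np/\log n\to\infty$, for all but at most countably many $\gamma$. For log-weights, when $L\to\infty$ and $np/\log n\to\infty$, we obtain the minimax error at every $\gamma\in(0,1/4)$ in closed form:
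$$(1+o(1))\,\frac{1+b}{2\sqrt{bL}}\;\Phi^{-1}\!\Big(\frac12+2\gamma\Big).$$
It is attained by one linear program that does not depend on $\gamma$.

## 1. Introduction

Search engines, marketplaces and leaderboards turn pairwise preferences into scores. Those who gain from a high score have reason to tamper with the data, so a user of these scores needs to know how far tampering can move them.

Agarwal et al. (2020) formalized this question for the Bradley–Terry–Luce (BTL) model. On Erdős–Rényi comparison graphs, they showed that identifiability of the weights has a threshold at corruption rate $\gamma=1/4$ per item. Their recovery theorem gives an efficient algorithm with $\ell_1$ error $O(\sqrt{\log n/L})$ when $\gamma=O(\log(np)/\log n)$. On the sparsest graphs this rate tends to zero, and the error bound is informative only when $L$ is at least of order $\log n$.

Even the correct order of the error would not say which of two robust estimators is more accurate, or whether efficient computation costs a constant factor. We therefore study a finer question:

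*What is the smallest achievable error, including its leading constant, and can it be achieved in polynomial time?*

### 1.1. Overview of Results

Throughout, the weight ratio bound $b>1$ and the rate $\gamma\in(0,1/4)$ are fixed, and $np\ge c\log n$ for a constant $c>1$. We write $\lambda=L$ if $L$ is fixed, and $\lambda=\infty$ if $L\to\infty$ at any speed.

**Contribution 1.** We define a nondecreasing function $V_\lambda(\gamma)>0$, independent of $n$ and $p$. It measures how far apart finitely many weight vectors can be while the adversary makes them look alike. For every $r<V_\lambda(\gamma)$, no estimator guarantees $\ell_1$ error $r/\sqrt L$ once $c$ is large enough in terms of $r$ (Theorem 1).

**Contribution 2.** For $L\to\infty$, we show that least absolute deviations has the error displayed in the abstract, in every normalized $\ell_q$ norm of the log-weights with $q<\infty$. Any smaller constant is impossible once $c$ is large enough. The same expression bounds the $\ell_1$ error of the weights (Theorem 2).

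**Contribution 3.** For every $\lambda$, including one comparison per pair, and every small $\varepsilon>0$, we give a polynomial-time algorithm with $\ell_1$ error at most $(V_\lambda(\gamma+\varepsilon)+\varepsilon)/\sqrt L$ (Theorem 3). Hence, if $np/\log n\to\infty$ and $V_\lambda$ is continuous at $\gamma$, then $V_\lambda(\gamma)$ is the optimal constant for both efficient and unrestricted estimators.

Without corruption, the error decreases like $1/\sqrt{npL}$ (Chen et al., 2019). Under the conditions just stated, making the graph denser does not improve even the leading constant.

### 1.2. Related Work

The recovery theorem of Agarwal et al. (2020) is, to our knowledge, the best published guarantee in this contamination model. Other work considers different adversaries. Suh et al. (2017) and Datar et al. (2022) study dishonest voters. Yang et al. (2024), Lee et al. (2026) and Yang and Ma (2026) let an adversary influence which pairs are compared, while outcomes remain truthful.

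Theorem 2 is an analogue of Huber's (1964) theorem that the median has minimax bias. Least absolute deviations was applied to ranking by Jiang et al. (2011) and Osting et al. (2013). Our contribution is its exact error and its optimality. The tail estimate in our proof is a level-set argument, and Yang and Ma (2026) use a similar device for uncorrupted data. Lower bounds from overlapping contamination neighborhoods are classical (Donoho and Liu, 1988; Chen et al., 2018).

Theorem 3 uses weak regularity (Frieze and Kannan, 1999), in a sparse algorithmic form close to that of Coja-Oghlan et al. (2010), together with the cut-norm algorithm of Alon and Naor (2006). Its last step combines the farthest-point idea of Bădoiu and Clarkson (2003) with online gradient descent (Zinkevich, 2003).

### 1.3. Organization

Section 2 gives the model and two preliminary lemmas. Section 3 defines $V_\lambda$ and proves the lower bound. Section 4 presents the two algorithms, and Section 5 discusses what remains open.

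## 2. Problem Setting and Contamination Model

Let $B=\log b$, $\sigma(x)=1/(1+e^{-x})$, and $\Theta=\{\theta\in\mathbb R^n:\max_i\theta_i-\min_i\theta_i\le B\}$. Put $w(\theta)_i=e^{\theta_i}/\sum_je^{\theta_j}$ and $v(\theta)=n\,w(\theta)$. The true weights are $w^*=w(\theta^*)$, where $\theta^*\in\Theta$ is fixed before the graph is drawn.

Nature draws $G^*=([n],E^*)\sim G_{n,p}$, with $d:=np\ge c\log n$. Each edge independently receives a label $\hat p_{ij}=1-\hat p_{ji}$, where $L\hat p_{ij}\sim\mathrm{Bin}(L,\sigma(\theta_i^*-\theta_j^*))$. An adversary who sees everything then *touches* some pairs by adding, deleting or relabeling an edge. At most $\gamma\deg_{G^*}(i)$ touched pairs may contain item $i$. An estimator sees the resulting labeled graph $G=([n],E)$ and outputs a probability vector $\hat w$.

"With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly over $\theta^*$ and the adversary. An estimator *attains* $r$ if w.h.p. $\|\hat w-w^*\|_1\le r/\sqrt L$.

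**Notation.** Constants $C$ and $O(\cdot)$ depend only on $b,c,\gamma,\lambda$ unless indicated. Inner products $\langle\cdot,\cdot\rangle$ are averages over coordinates, $\circ$ is the entrywise product, and $|x|_q=(\operatorname{avg}_i|x_i|^q)^{1/q}$. The error in log-weights is
$$\operatorname{dist}_q(\theta,\theta')=\min_{t\in\mathbb R}|\theta-\theta'-t\mathbf 1|_q .$$
With $\Phi$ the standard normal distribution function, set
$$\kappa=\frac{1+b}{2\sqrt b},\qquad z(\gamma)=\Phi^{-1}\Big(\frac12+2\gamma\Big).$$

**Noise variables.** For fixed $L$, let $\xi_{ij}=L(\hat p_{ij}-1/2)$, computed from the truthful label, and let $\mu_{ij}$ be its law.

For $\lambda=\infty$, let $Y_{ij}$ be $\log(\hat p_{ij}/\hat p_{ji})$ clipped to $[-B-1,B+1]$, computed from the observed label. Let $Y^*_{ij}$ be the same function of the truthful label, and put
$$\xi_{ij}=\sqrt L\,(Y^*_{ij}-\theta_i^*+\theta_j^*),\qquad \mu_{ij}=\mathcal N\big(0,\,1/\sigma'(\theta_i^*-\theta_j^*)\big).$$
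The standard deviation of $\mu_{ij}$ lies in $[2,2\kappa]$. The clipped logit is Lipschitz, so Hoeffding's inequality gives $\Pr(|\xi_{ij}|>t)\le2e^{-t^2/C}$. The Berry–Esseen theorem and a first-order expansion of $\sigma$ give $\Pr(\xi_{ij}\in I)=\mu_{ij}(I)+o(1)$, uniformly over intervals $I$, pairs $i,j$ and $\theta^*$.

**Lemma 1.** *There are positive constants $\nu,\beta,t_0$ such that w.h.p. the following hold.*

1. *Uniformly over $S,T\subseteq[n]$ and intervals $I$,*
$$\#\{(i,j)\in S\times T:\ ij\in E^*,\ \xi_{ij}\in I\}=p\sum_{(i,j)\in S\times T}\mu_{ij}(I)+o(n^2p).$$
2. *The adjacency matrix $A^*$ of $G^*$ satisfies $\|A^*-pJ\|_{\rm op}\le d^{2/3}$, where $J$ is the all-ones matrix.*
3. *All degrees in $G^*$ are at least $\nu d$, and every set $T$ with $|T|\le\beta n$ spans at most $\nu d|T|/40$ edges of $G^*$.*
4. *If $\lambda=\infty$, each item lies in at most $\nu d/20$ edges of $G^*$ with $|\xi_{ij}|>t_0$.*

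*Proof.* (1) Fix $\delta>0$. For given $S,T,I$, the count is a sum of independent $[0,2]$-valued variables with total mean at most $n^2p$. By Bernstein's inequality, it deviates from its mean by $\delta n^2p$ with probability $\exp(-\Omega(\delta^2nd))$. This allows a union bound over the $4^n$ pairs $S,T$ and finitely many intervals, which suffices for fixed $L$. For $\lambda=\infty$, divide $\mathbb R$ into finitely many intervals of mass at most $\delta$ under every $\mu_{ij}$, and sandwich $I$ between unions of consecutive ones.

(2) Lei and Rinaldo (2015, Theorem 5.2) show that $\|A^*-\mathbb EA^*\|_{\rm op}=O(\sqrt d)$ w.h.p. when $d\ge\log n$. Also $\|\mathbb EA^*-pJ\|_{\rm op}=p$.

(3) A degree is below $\nu d$ with probability at most $\exp(-(1-\nu+\nu\log\nu-o(1))d)$. As $c>1$, this is $o(1/n)$ for small $\nu$. A given set of size $k\le\beta n$ spans too many edges with probability at most $(20e\beta/\nu)^{\nu dk/40}$. For small $\beta$ this is at most $n^{-2k}$, and a union bound applies.

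(4) The failure probability at one item is at most $(40e\cdot e^{-t_0^2/C}/\nu)^{\nu d/20}$, which is at most $n^{-2}$ for large $t_0$. ∎

Because part 1 is uniform, we may apply it to sets and intervals that depend on the data.

**Lemma 2.** *Let $L\to\infty$, $\theta\in\Theta$ and $v=v(\theta)$. If $\operatorname{avg}_ie^{|u_i|/C_1}\le C_1$ for a constant $C_1$, then*
$$\Big|\sqrt L\big(v(\theta+u/\sqrt L)-v\big)-v\circ(u-\langle v,u\rangle\mathbf 1)\Big|_1=o(1).$$

*Proof.* We have $v(\theta+u/\sqrt L)_i=v_ie^{u_i/\sqrt L}/\langle v,e^{u/\sqrt L}\rangle$, with $v_i\le b$ and $\langle v,\mathbf 1\rangle=1$. Substitute $e^{u_i/\sqrt L}=1+u_i/\sqrt L+R_i$. The remainders satisfy $|R_i|\le u_i^2e^{|u_i|/\sqrt L}/L$, so $|R|_1=O_{C_1}(1/L)$. ∎

## 3. A Variational Lower Bound on the Error

The adversary's strategy is to divide the items into finitely many groups and make the labels between each two groups follow a prescribed law. We measure the ambiguity that this creates.

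A *type* describes one item, and $P(t,t')$ is the law of the suitably scaled label between types $t$ and $t'$. Let $\tau$ assign types to a finite set $\mathcal X$ with probability weights $\pi$. Its *target* $F(\tau)\in\mathbb R^{\mathcal X}$ is the rescaled vector to be estimated. Averages over $\mathcal X$ use $\pi$, and $v(a)=e^a/\langle\mathbf 1,e^a\rangle$.

- **Fixed $L$.** A type is a number $t\in[0,B]$. The law $P(t,t')$ is that of $\mathrm{Bin}(L,\sigma(t-t'))-L/2$, and $F(\tau)=\sqrt L\,(v(\tau)-\mathbf 1)$.
- **$\lambda=\infty$.** A type is a pair $(a,u)\in[0,B]\times\mathbb R$, representing log-weight $a+u/\sqrt L$. We set
$$P((a,u),(a',u'))=\mathcal N\big(u-u',\,1/\sigma'(a-a')\big),\qquad F(a,u)=v(a)\circ\big(u-\langle v(a),u\rangle\mathbf 1\big).$$

In both cases $F(\tau)$ has mean zero.

**Definition 1.** A *family* consists of $(\mathcal X,\pi)$, type assignments $\tau^1,\dots,\tau^K$, and probability laws $Q_{xy}$ for $x,y\in\mathcal X$. The law $Q_{yx}$ must be the mirror image of $Q_{xy}$ about zero. For fixed $L$, the laws are supported on $\{0,\dots,L\}-L/2$. For $\lambda=\infty$, they are laws on $\mathbb R$, and all assignments share their first component $a$. Define
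$$\mathrm{cost}=\max_{k,x}\sum_y\pi_y\,\mathrm{TV}\big(P(\tau^k_x,\tau^k_y),Q_{xy}\big),\qquad \mathrm{spread}=\min_{\varphi:\langle\varphi,\mathbf 1\rangle=0}\ \frac1K\sum_{k=1}^K|\varphi-F(\tau^k)|_1,$$
and let $V_\lambda(\gamma)$ be the supremum of the spread over families of cost less than $\gamma$.

The function $V_\lambda$ is nondecreasing. It is positive because two groups with slightly different assignments have small cost and positive spread. It is at most $2\sqrt L$ for fixed $L$, and Theorem 2 will show that $V_\infty$ is finite on $(0,1/4)$.

**Theorem 1 (Lower bound).** *For every $r<V_\lambda(\gamma)$ there are $c_0,\delta>0$ with the following property. If $np\ge c_0\log n$ and $n$ is large, then for every estimator there are $\theta^*\in\Theta$ and an adversary such that*
$$\Pr\big(\|\hat w-w^*\|_1>r/\sqrt L\big)\ge\delta .$$

We need two lemmas. In the first, $H$ is any number with $H\ge b\sqrt L$ for fixed $L$, or $H\ge2b\max_{k,x}|u_x^k|$ for $\lambda=\infty$. Thus $H$ bounds every coordinate of every target.

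**Lemma 3.** *The minimum defining the spread is attained with $|\varphi|_\infty\le H$. Changing $\pi$ by $\delta$ in $\ell_1$, possibly making some weights zero, changes the spread by $O(H\delta)$.*

*Proof.* Clip $\varphi$ to $[-H,H]$. If this moves $\varphi$ by $h$ in $|\cdot|_1$, it lowers the distance to every target by $h$, and leaves a mean of absolute value at most $h$. Restore mean zero by moving toward zero the coordinates that have the sign of the mean. This raises each distance by at most $h$.

A change of $\delta$ in $\pi$ changes each target coordinate by $O(H\delta)$. A minimizer bounded by $H$ can be recentered by a shift of $O(H\delta)$, and the averages of the bounded distances change by $O(H\delta)$. ∎

The same clipping argument converts any vector with sum one into a probability vector, without increasing its $\ell_1$ distance to any probability vector.

Given a family, divide $[n]$ into groups of sizes $\pi_xn+O(1)$. For $i$ in group $x$, define $\theta^k_i=\tau_x^k$ if $L$ is fixed, and
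$$\theta_i^k=(1-L^{-1/4})a_x+u_x^k/\sqrt L$$
if $\lambda=\infty$. For large $n$, every $\theta^k$ lies in $\Theta$.

**Lemma 4.** *Suppose the family has cost $\gamma'<\gamma$, and $np\ge4(\gamma-\gamma')^{-2}\log n$. For each $k$ there is an adversary such that, under $\theta^*=\theta^k$, the observed data are within $o(1)$ in total variation of a law that does not depend on $k$.*

*Proof.* We first turn $Q_{xy}$ into a law for the number of wins. For fixed $L$, add $L/2$. For $\lambda=\infty$, put $D=(1-L^{-1/4})(a_x-a_y)$, and map a real number $y'$ to the element of $\{0,\dots,L\}$ nearest to $L\sigma(D)+\sqrt L\sigma'(D)y'$.

In the latter case, the truthful number of wins under $\theta^k$ has mean $L\sigma(D)+\sqrt L\sigma'(D)(u_x^k-u_y^k)+o(\sqrt L)$ and variance $(1+o(1))L\sigma'(D)$. By the local limit theorem, its law is within $o(1)$ in total variation of the image of $P(\tau_x^k,\tau_y^k)$.

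Independently on each edge $i<j$, the adversary maximally couples the truthful label with the image of $Q_{xy}$, and relabels the edge if the two differ. This happens with probability at most $\mathrm{TV}(P(\tau_x^k,\tau_y^k),Q_{xy})+o(1)$. By mirror symmetry, this bound does not depend on the edge's orientation. The resulting law of the data does not depend on $k$.

It remains to check the budget. At item $i$, the quantity $\sum_j\mathbf 1\{ij\in E^*\}(\mathbf 1\{ij\text{ relabeled}\}-\gamma)$ has independent terms, variance at most $d$, and mean at most $-(\gamma-\gamma'-o(1))d$. By Bernstein's inequality it is positive with probability at most $\exp(-(\gamma-\gamma')^2d/3)\le n^{-4/3}$. If any budget would be exceeded, the adversary does nothing instead. This alters the law by $o(1)$. ∎

*Proof of Theorem 1.* Take a family of cost less than $\gamma$ and spread greater than $r$. Let $\theta^\circ=0$ for fixed $L$, and $\theta^\circ=(1-L^{-1/4})a$ otherwise. For any output $\hat w$, the vector $\varphi=\sqrt L(n\hat w-v(\theta^\circ))$ has mean zero. Directly for fixed $L$, and by Lemma 2 otherwise,
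$$\sqrt L\,\|\hat w-w(\theta^k)\|_1=|\varphi-F(\tau^k)|_1+o(1).$$
Averaging $\varphi$ within groups does not increase these distances. By Lemma 3, their mean over $k$ is therefore at least $\mathrm{spread}-o(1)>r$. So every output has error greater than $r/\sqrt L$ for some $k$. By Lemma 4, for some $k$ this occurs with probability at least $1/K-o(1)$. ∎

## 4. Algorithms for Weight Recovery

### 4.1. A Linear Program with the Optimal Constant for Log-Weights

In this subsection $\lambda=\infty$. Consider the least absolute deviations estimator
$$\hat\theta\in\arg\min_{\theta\in\mathbb R^n}\ \sum_{ij\in E}|Y_{ij}-\theta_i+\theta_j|. \tag{LP}$$

**Theorem 2 (Closed form).** *Let $L\to\infty$. Fix $\gamma\in(0,1/4)$, $q\in[1,\infty)$ and $\varepsilon>0$.*

*(a) If $np\ge c\log n$ with $c>1$, then w.h.p. every solution of (LP) satisfies*
$$\max\big\{\operatorname{dist}_q(\hat\theta,\theta^*),\ \|w(\hat\theta)-w^*\|_1\big\}\le\frac{\kappa z(\gamma)+\varepsilon}{\sqrt L}.$$

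*(b) There is $c_0=c_0(b,\gamma,\varepsilon)$ such that, if $np\ge c_0\log n$, every estimator of $\theta^*$ has $\operatorname{dist}_q$ error at least $(\kappa z(\gamma)-\varepsilon)/\sqrt L$ with probability at least $1/2-o(1)$, for some $\theta^*\in\Theta$ and some adversary.*

*(c) We have $z(\gamma)\le V_\infty(\gamma)\le\kappa z(\gamma)$.*

For example, when $b=2$, part (c) determines the constant for the weights to within $6.1\%$.

Put $\Delta=\sqrt L(\hat\theta-\theta^*)$. Let $\operatorname{vol}(S)$ be the sum of the $G^*$-degrees in $S$, and let $\partial(S)$ be the number of edges of $G^*$ leaving $S$. Define
$$D(S)=\#\{(i,j):\ i\in S,\ j\notin S,\ ij\in E^*,\ \xi_{ij}<\Delta_i-\Delta_j\}.$$

**Lemma 5.** *For every $S$, $\ D(S)\le\frac12\partial(S)+\gamma\min\{\operatorname{vol}(S),\operatorname{vol}(S^c)\}$.*

*Proof.* Lowering $\hat\theta$ slightly on $S$ cannot improve the objective. So among observed edges directed out of $S$, the number with negative residual $Y_{ij}-\hat\theta_i+\hat\theta_j$, minus the number with nonnegative residual, is at most zero. On the truthful data this difference is $2D(S)-\partial(S)$. Each touched pair across the cut changes it by at most two, and there are at most $\gamma\min\{\operatorname{vol}(S),\operatorname{vol}(S^c)\}$ such pairs. ∎

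We apply this inequality to the most overestimated items and to the most underestimated items. Adding the two inequalities eliminates the unknown errors of all other items.

**Lemma 6.** *Fix a sufficiently large integer $m$. On the event of Lemma 1, there are $t\in\mathbb R$ and $\omega\in\mathbb R^n_{\ge0}$ such that*
$$|\Delta_i-t|\le\kappa\,z\Big(\frac{\gamma m}{m-1}\Big)+o(1)+\omega_i\quad\text{for all }i,\qquad \operatorname{avg}_i\big(e^{\omega_i/(2t_0)}-1\big)\le\frac Cm .$$

*Proof.* Sort the errors as $\Delta_{(1)}\ge\dots\ge\Delta_{(n)}$. Divide the items into consecutive blocks $S_1,\dots,S_m$ whose sizes differ by at most one, and let $x_r$ be the smallest error in $S_r$.

*The bulk.* Let $g(x)=\Phi(x/(2\kappa))-1/2$. For $i\in S_1$ and $j\in S_{r+1}$, we have $\Delta_i-\Delta_j\ge x_1-x_r\ge0$. Each $\mu_{ij}$ has standard deviation at most $2\kappa$, so Lemma 1(1) gives
$$D(S_1)-\tfrac12\partial(S_1)\ge\frac{n^2p}{m^2}\sum_{r=1}^{m-1}g(x_1-x_r)-o(n^2p).$$
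It also gives $\operatorname{vol}(S_1)=n^2p/m+o(n^2p)$. Lemma 5 now yields the first inequality below. The second follows in the same way from the cut $S=[n]\setminus S_m$, since $\Delta_i-\Delta_j\ge x_r-x_{m-1}$ for $i\in S_r$ and $j\in S_m$:
$$\sum_{r=1}^{m-1}g(x_1-x_r)\le\gamma m+o(1),\qquad\sum_{r=1}^{m-1}g(x_r-x_{m-1})\le\gamma m+o(1).$$
On $[0,\infty)$ the function $g$ is concave with $g(0)=0$, hence subadditive. Adding the inequalities gives $(m-1)g(x_1-x_{m-1})\le2\gamma m+o(1)$, that is,
$$x_1-x_{m-1}\le2\kappa\,z\big(\gamma m/(m-1)\big)+o(1).$$
Let $t$ be the midpoint of $[x_{m-1},x_1]$, and let $\omega_i$ be the distance from $\Delta_i$ to this interval.

*The tails.* Suppose $2k\le\beta n$. Let $S$ and $T$ consist of the first $k$ and first $2k$ items. By Lemma 1(3), $T$ spans at most $\nu dk/20$ edges. By Lemma 5, the number of edges leaving $S$ with $\xi_{ij}\ge\Delta_i-\Delta_j$ is at least
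$$\tfrac12\partial(S)-\gamma\operatorname{vol}(S)\ge\big(\tfrac12-\gamma\big)\operatorname{vol}(S)-\frac{\nu dk}{20}\ge\frac{\nu dk}5 .$$
At most $\nu dk/20$ of them end in $T$, and at most $\nu dk/20$ have $|\xi_{ij}|>t_0$. Any remaining edge shows that $\Delta_{(k)}-\Delta_{(2k)}\le t_0$.

Put $k_0=\lceil2n/m\rceil$, so that $2k_0\le\beta n$ for large $m$. Repeated doubling gives $\Delta_{(k)}\le x_1+t_0\lceil\log_2(k_0/k)\rceil$ for $k\le k_0$. The lower tail is symmetric. Since $1/(2\log 2)<1$,
$$\sum_i\big(e^{\omega_i/(2t_0)}-1\big)\le2\sqrt e\sum_{k\le k_0}(k_0/k)^{1/(2\log2)}=O(k_0).\qquad∎$$

Fixing one value of $m$ gives, for some $t$,
$$\operatorname{avg}_i\,e^{|\Delta_i-t|/C}\le C. \tag{1}$$

*Proof of Theorem 2.* (a) In Lemma 6 we have $|\omega|_q=O_q(m^{-1/q})$. Taking $m$ large proves the bound on $\operatorname{dist}_q$. For the weights, put $u=\Delta-t\mathbf 1$ and $v=v(\theta^*)$. By Lemma 2, and because mean absolute deviation is at most standard deviation,
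$$\sqrt L\,\|w(\hat\theta)-w^*\|_1\le\langle v,u\circ u\rangle^{1/2}+o(1)\le\kappa\,z\Big(\frac{\gamma m}{m-1}\Big)+\sqrt b\,|\omega|_2+o(1).$$
Again take $m$ large.

(b) Choose $\gamma'<\gamma$ close to $\gamma$. Take two groups of mass $1/2$, with
$$a=(B,0),\qquad u^1=\kappa z(\gamma')\,(1,-1),\qquad u^2=-u^1 .$$
Within each group the two assignments give the same law, which we take as $Q_{xx}$. Between the groups they give $\mathcal N(\pm2\kappa z(\gamma'),4\kappa^2)$. These laws are at total variation distance $2\Phi(z(\gamma'))-1=4\gamma'$. Let $Q_{12}$ be their equal mixture, which is at distance $2\gamma'$ from each. The cost is then $\gamma'$, so Lemma 4 applies. Since $\operatorname{dist}_q(\theta^1,\theta^2)\ge(2\kappa z(\gamma')-o(1))/\sqrt L$, the triangle inequality proves (b).

(c) The upper bound follows from (a) and Theorem 1. For the lower bound, repeat the last construction with $a=(0,0)$ and $u^1=-u^2=z(\gamma')(1,-1)$. Its cost is $\gamma'$ and its spread is $z(\gamma')$. Let $\gamma'\uparrow\gamma$. ∎

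### 4.2. An Algorithm Matching the Variational Bound

**Theorem 3 (Recovery guarantee).** *Fix $b>1$, $c>1$, $\gamma\in(0,1/4)$, $\lambda\in\{1,2,\dots,\infty\}$ and $\varepsilon\in(0,1/4-\gamma)$. There is an algorithm that, given $G$, $L$ and $p\ge c\log n/n$, returns a probability vector $\hat w$ such that w.h.p.*
$$\|\hat w-w^*\|_1\le\frac{V_\lambda(\gamma+\varepsilon)+\varepsilon}{\sqrt L}.$$
*Its running time is polynomial in the input size. The exponent is absolute, and the leading factor depends on the fixed parameters.*

Theorems 1 and 3, with the monotonicity of $V_\lambda$, give the following.

**Corollary 1.** *Suppose $np/\log n\to\infty$. At every continuity point $\gamma\in(0,1/4)$ of $V_\lambda$, and hence at all but at most countably many $\gamma$, the infimum of the attainable $r$ is $V_\lambda(\gamma)$. The infimum over polynomial-time estimators is the same.*

The algorithm compresses the data to a summary of bounded size. It then repeatedly finds the explanation of this summary that is farthest from its current estimate, and moves toward it. The explanations that it finds form a family of cost at most slightly above $\gamma$, and its error is essentially at most their spread.

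Let $U$ be a large constant integer, with $U\ge\sqrt L$ if $L$ is fixed, and set
$$\alpha=U^{-7},\qquad K=U^4,\qquad H=2bU.$$
Constants in $O(\cdot)$ do not depend on $U$. All parameters are fixed before $n\to\infty$. We work on the event of Lemma 1 with $n$ large. If a step fails or exceeds its iteration bound, the algorithm returns the uniform vector. We suppress numerical rounding, for which the estimates leave slack.

#### 4.2.1. Discretization

**Step 1.** We define a pilot estimate $\hat\theta$, a finite alphabet $\Sigma$, an edge symbol $\ell_{ij}\in\Sigma$ and a finite type set $\mathcal T$. The grid spacing $\rho\le\alpha$ is chosen after $\Sigma$, in Lemma 7.

*For fixed $L$,* let $\hat\theta=0$, $\Sigma=\{0,\dots,L\}-L/2$ and $\ell_{ij}=L(\hat p_{ij}-1/2)$. Impossible labels, which occur only on touched pairs, are first replaced by valid ones. Let $\mathcal T$ be a $\rho$-grid in $[0,B]$, and put $\bar P=P$. Every $\tau\in\mathcal T^n$ is called *admissible*.

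*For $\lambda=\infty$,* let $\hat\theta$ solve (LP). Let $\Sigma$ be a partition of $\mathbb R$ into finitely many intervals, symmetric about zero, and let $\bar P(t,t')$ be the law on $\Sigma$ induced by $P(t,t')$. Let $\Gamma$ be the Markov kernel that spreads the mass of each bounded interval uniformly over it and sends the two unbounded intervals to zero. Choose $\Sigma$ so that
$$\mathrm{TV}\big(P(t,t'),\Gamma\bar P(t,t')\big)\le\alpha\qquad\text{for all }t,t'\in[0,B]\times[-U,U]. \tag{2}$$
This is possible because these Gaussian laws are tight and have uniformly Lipschitz densities. Let $\ell_{ij}$ be the interval containing $\sqrt L(Y_{ij}-\hat\theta_i+\hat\theta_j)$, and let $\mathcal T$ be a $\rho$-grid in $[0,B]\times[-U,U]$. Project $\hat\theta$ onto $\Theta$ in Euclidean norm, translate it into $[0,B]^n$, and round to the grid to get $a$. An assignment in $\mathcal T^n$ is *admissible* if its first component is $a$.

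For a signed measure $\chi$ on $\Sigma$, put $\|\chi\|=\max_{I\subseteq\Sigma}|\chi(I)|$. For an $n\times n$ array $R$ of such measures, define its size and its excess over the budget by
$$|R|=\operatorname{avg}_{i,j}\|R_{ij}\|,\qquad \operatorname{ex}(R)=\operatorname{avg}_i\big(\operatorname{avg}_j\|R_{ij}\|-\gamma\big)_+ .$$
For a partition $\mathcal S$ of $[n]$, let $R_{\mathcal S}$ be obtained by averaging $R$ over each block $S\times T$ with $S,T\in\mathcal S$. Convexity and the triangle inequality give
$$|R_{\mathcal S}|\le|R|,\qquad\operatorname{ex}(R_{\mathcal S})\le\operatorname{ex}(R),\qquad\operatorname{ex}(R+R')\le\operatorname{ex}(R)+|R'|. \tag{3}$$

Write $\bar P_\tau$ for the array $(\bar P(\tau_i,\tau_j))_{i,j}$. Let $\ell^*_{ij}$ be the symbol of the truthful label, computed with the same pilot. Put $Z^*_{ij}=\delta_{\ell^*_{ij}}/p$ on $E^*$ and $Z^*_{ij}=0$ elsewhere. Finally let $N=|\mathcal T|^K$.

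**Lemma 7.** *If $U$ is large and $\rho$ is then small enough, there is an admissible $\tau^*$ such that $|(\bar P_{\tau^*}-Z^*)_{\mathcal S}|\le\alpha$ for every partition $\mathcal S$ with at most $N$ parts, and*
$$\big|F(\tau^*)-\sqrt L\,(v(\theta^*)-v(\hat\theta))\big|_1=O(1/U).$$

*Proof.* For fixed $L$, translate $\theta^*$ into $[0,B]^n$ and round it to get $\tau^*$. Lemma 1(1) bounds the first quantity by $O(|\Sigma|\rho)+o(1)$, and the second is $O(\rho)$.

Now let $\lambda=\infty$. Put $u^*=t\mathbf 1-\Delta$, with $t$ as in (1). Let $u_i$ be the grid point nearest to $u_i^*$, and let $\tau^*=(a,u)$. By (1) and the non-expansiveness of projection, $a$ is, before rounding, within $O(1/\sqrt L)$ of a translate of $\theta^*$ in $|\cdot|_2$.

Call $i$ *exceptional* if $a_i$ differs from this translate by more than $2\rho$, or if $|u_i^*|>U$. By (1), the fraction of exceptional items is at most $Ce^{-U/C}+o(1)\le\alpha/10$.

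By (3), we may refine $\mathcal S$ by the level sets of $\tau^*$ and by the exceptional set. The number of parts stays bounded. By Lemma 1(1), the blocks involving exceptional items contribute at most $4\alpha/10+o(1)$.

On any other block, the truthful symbol is the interval containing $\xi_{ij}+u_i^*-u_j^*$. The shift $u_i^*-u_j^*$ is within $2\rho$ of $u_i-u_j$, which is constant on the block. The standard deviation of $\mu_{ij}$ is within $O(\rho)$ of that of $P(\tau_i^*,\tau_j^*)$. Apply Lemma 1(1) to each interval of $\Sigma$, shifted by $u_j-u_i$ and then shrunk or enlarged by $2\rho$. The probabilities of intervals under these Gaussians are uniformly Lipschitz in the endpoints and standard deviation. So these blocks contribute $O(|\Sigma|\rho)+o(1)$ in total, which is below $\alpha/2$ for small $\rho$.

For the second claim, Lemma 2 gives
$$\sqrt L(v(\theta^*)-v(\hat\theta))=v(\theta^*)\circ(u^*-\langle v(\theta^*),u^*\rangle\mathbf 1)+o(1)$$
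in $|\cdot|_1$. The first term on the right differs from $F(\tau^*)$ by
$$O\big(|u-u^*|_1+U|v(a)-v(\theta^*)|_1\big)=O\big(e^{-U/C}+U\rho\big)+o(1)=O(1/U).\qquad∎$$

#### 4.2.2. Compressing the Contaminated Graph

Added edges may be concentrated on small sets, which obstructs a regularity decomposition. We first downweight edges to remove such concentration, while keeping nearly all the weight of the original edges.

**Step 2.** Solve the semidefinite program
$$\text{maximize }\sum_{ij\in E}\min\{1,M_{ij}/\alpha\}\quad\text{subject to}\quad M=M^\top,\quad M_{ij}\ge0,\quad\|M-pJ\|_{\rm op}\le d^{2/3}.$$
For $ij\in E$, put $X_{ij}=\min\{1,M_{ij}/\alpha\}$ and $Z_{ij}=X_{ij}\delta_{\ell_{ij}}/p$. Put $Z_{ij}=0$ elsewhere.

**Lemma 8.** $\operatorname{ex}(Z^*-Z)\le2\alpha$.

*Proof.* By Lemma 1(2), the matrix $(1-\alpha)M+\alpha A^*$ is feasible. It earns $1$ on each edge of $E\cap E^*$, and at least $(1-\alpha)X_{ij}$ on each other edge of $E$. Optimality of $M$ gives
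$$\sum_{ij\in E\cap E^*}(1-X_{ij})\le\alpha|E\setminus E^*|\le\alpha\gamma|E^*|.$$
The norm $\|Z^*_{ij}-Z_{ij}\|$ is at most $1/p$ on touched pairs, equals $(1-X_{ij})/p$ on untouched edges, and is zero otherwise. Therefore
$$\operatorname{ex}(Z^*-Z)\le\gamma\operatorname{avg}_i\Big(\frac{\deg_{G^*}(i)}d-1\Big)_++\frac{2\alpha\gamma|E^*|}{nd}.$$
The first term is $o(1)$, by Lemma 1(1) with $S=\{i:\deg_{G^*}(i)>d\}$ and $T=[n]$. The second is $\alpha\gamma+o(1)$. ∎

For a real matrix $R$, let $\|R\|_\square=\max_{f,f'\in\{\pm1\}^n}\langle R,ff'^\top\rangle$. Alon and Naor (2006) give a deterministic polynomial-time algorithm that finds sign vectors of value at least $c_1\|R\|_\square$, where $c_1>0$ is absolute. Put $\eta=c_1\alpha/(N^2|\Sigma|)$.

**Step 3.** For each $\ell\in\Sigma$, let $Z^\ell$ be the matrix of masses that $Z$ gives to $\ell$. Start from $W^\ell=0$. While the Alon–Naor algorithm finds $f,f'$ with $\langle Z^\ell-W^\ell,ff'^\top\rangle\ge\eta$, add $\eta ff'^\top$ to $W^\ell$. Regard $W=(W^\ell)_{\ell\in\Sigma}$ as an array of signed measures.

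**Lemma 9.** *Each loop makes fewer than $\lceil2/(\alpha\eta)^2\rceil$ updates. Afterwards, $|(Z-W)_{\mathcal S}|\le\alpha$ for every partition $\mathcal S$ with at most $N$ parts.*

*Proof.* Each update increases $2\langle Z^\ell,W^\ell\rangle-\langle W^\ell,W^\ell\rangle$ by at least $\eta^2$.

Put $\tilde M=M/p$. Then $0\le Z^\ell\le\tilde M/\alpha$ entrywise, and $\|\tilde M-J\|_\square\le d^{-1/3}$. After $r$ updates, $W^\ell\circ W^\ell$ is $\eta^2$ times a sum of $r^2$ rank-one sign matrices. Hence
$$2\langle Z^\ell,W^\ell\rangle\le\langle\tilde M,\ \alpha^{-2}J+W^\ell\circ W^\ell\rangle\le\alpha^{-2}+\langle W^\ell,W^\ell\rangle+d^{-1/3}(\alpha^{-2}+r^2\eta^2).$$
So $r\eta^2\le\alpha^{-2}+d^{-1/3}(\alpha^{-2}+r^2\eta^2)$. For large $n$ this fails at $r=\lceil2/(\alpha\eta)^2\rceil$.

On termination $\|Z^\ell-W^\ell\|_\square\le\eta/c_1$. Summing over symbols and at most $N^2$ blocks proves the second claim. ∎

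#### 4.2.3. Locating a Center

Let $\Pi$ be the partition of $[n]$ generated by all sign vectors used in Step 3 and, if $\lambda=\infty$, by the level sets of $a$. It has boundedly many classes. Split each class into as few *atoms* as possible, each of size at most $\lceil\alpha n/(4|\Pi||\mathcal T|)\rceil$. The number of atoms is bounded too.

Call an admissible $\tau$ *plausible* if it is constant on atoms and
$$\operatorname{ex}\big((\bar P_\tau-W)_{\mathcal S}\big)\le5\alpha$$
for every partition $\mathcal S$ into at most $N$ unions of atoms. All plausible assignments can be listed using a bounded number of polynomial-time checks.

**Step 4.** Start from $\varphi^1=0$. For $k=1,\dots,K$:

1. Choose a plausible $\tau^k$ that maximizes $|\varphi^k-F(\tau^k)|_1$.
2. Let $\psi^k$ be $\operatorname{sign}(\varphi^k-F(\tau^k))$ minus its mean.
3. Set $\varphi^{k+1}=\varphi^k-(H/\sqrt K)\psi^k$.

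Put $\bar\varphi=\frac1K\sum_{k\le K}\varphi^k$. Return $w(\hat\theta)+\bar\varphi/(n\sqrt L)$, converted to a probability vector as described after Lemma 3.

Every $\varphi^k$ has mean zero and is constant on atoms. The assignment $\tau^*$ need not be constant on atoms, but some plausible assignment is almost as far from $\varphi^k$.

**Lemma 10.** *For every $\varphi$ constant on atoms, there is a plausible $\tau$ with $|\varphi-F(\tau)|_1\ge|\varphi-F(\tau^*)|_1-O(H\alpha)$.*

*Proof.* Write $\bar P_{\tau^*}-W=(\bar P_{\tau^*}-Z^*)+(Z^*-Z)+(Z-W)$. By (3) and Lemmas 7–9,
$$\operatorname{ex}\big((\bar P_{\tau^*}-W)_{\mathcal S}\big)\le4\alpha\quad\text{for every partition with at most $N$ parts.} \tag{4}$$
Permuting items within classes of $\Pi$ preserves $W$ and admissibility. So (4) holds for every such rearrangement of $\tau^*$.

A coordinate $F(\tau)_i$ depends only on $\tau_i$ and on the overall counts of the types. Thus, among these rearrangements, $|\varphi-F(\tau)|_1$ is linear in the table recording how many items of each atom have each type. Within each class of $\Pi$, the possible tables are the integer points of a transportation polytope.

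Choose a maximizing vertex of each polytope. It is integral, and its support is a forest in the bipartite graph of atoms and types. Hence fewer than $|\mathcal T|$ atoms in each class receive more than one type. The resulting rearrangement is at least as far from $\varphi$ as $\tau^*$ is.

Give each mixed atom a single one of its types. This changes at most $\alpha n/2$ items. It therefore changes $\bar P_\tau$ by at most $\alpha$ in $|\cdot|$, and $F(\tau)$ by $O(H\alpha)$ in $|\cdot|_1$. By (3) and (4), the result is plausible. ∎

The next lemma connects the algorithm to the lower bound.

**Lemma 11.** *If $U$ is large enough in terms of $\varepsilon$, then any $K$ plausible assignments have spread at most $V_\lambda(\gamma+\varepsilon)+O(1/U)$.*

*Proof.* Let $\mathcal S$ be the common refinement of their level sets. It has at most $N$ parts, each a union of atoms. We use these parts as groups, with $\pi_S=|S|/n$. Averaging a center within groups does not increase its distances, so the spread is the same on $[n]$ and on $\mathcal S$.

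Let $Z_{ST}$ be the average of $Z$ over $S\times T$. It is a nonnegative measure on $\Sigma$. If its mass exceeds one, scale it down to a probability law $\bar Q_{ST}$. Otherwise, obtain $\bar Q_{ST}$ by adding a multiple of the uniform law on $\Sigma$. For every probability law $P'$ on $\Sigma$,
$$\mathrm{TV}(P',\bar Q_{ST})\le\|P'-Z_{ST}\|.$$
Indeed, scaling down cannot increase the positive part of $Z_{ST}-P'$, and adding mass cannot increase its negative part.

Put $Q_{ST}=\bar Q_{ST}$ for fixed $L$, and $Q_{ST}=\Gamma\bar Q_{ST}$ otherwise. These laws have the required mirror symmetry. By (2),
$$\mathrm{TV}\big(P(\tau^k_S,\tau^k_T),Q_{ST}\big)\le\|\bar P(\tau^k_S,\tau^k_T)-Z_{ST}\|+\alpha .$$

Plausibility, Lemma 9 and (3) give $\operatorname{ex}((\bar P_{\tau^k}-Z)_{\mathcal S})\le6\alpha$ for each $k$. Delete every group $S$ for which, for some $k$,
$$\sum_T\pi_T\|\bar P(\tau^k_S,\tau^k_T)-Z_{ST}\|>\gamma+1/U .$$
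By Markov's inequality, the deleted mass is at most $6K\alpha U=6U^{-2}$. After renormalizing $\pi$, we have a family of cost at most
$$\frac{\gamma+1/U+\alpha}{1-6U^{-2}}<\gamma+\varepsilon .$$
Its spread is at most $V_\lambda(\gamma+\varepsilon)$. By Lemma 3, the deletion changed the spread by $O(HU^{-2})=O(1/U)$. ∎

*Proof of Theorem 3.* Let $\varphi$ attain the spread of $\tau^1,\dots,\tau^K$. By Lemma 3 we may assume $|\varphi|_2\le H$. Put $h=H/\sqrt K$. Since $\varphi^k-\varphi$ has mean zero and $|\psi^k|_2\le1$, convexity gives
$$|\varphi^k-F(\tau^k)|_1-|\varphi-F(\tau^k)|_1\le\langle\psi^k,\varphi^k-\varphi\rangle\le\frac{|\varphi^k-\varphi|_2^2-|\varphi^{k+1}-\varphi|_2^2}{2h}+\frac h2 .$$
The average of the right side over $k$ is at most $H/\sqrt K=O(1/U)$. By Lemmas 10 and 11,
$$|\bar\varphi-F(\tau^*)|_1\le\frac1K\sum_k|\varphi^k-F(\tau^k)|_1+O(H\alpha)\le V_\lambda(\gamma+\varepsilon)+O(1/U).$$
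Lemma 7 now gives $\sqrt L\|\hat w-w^*\|_1\le V_\lambda(\gamma+\varepsilon)+O(1/U)$. Choose $U$ so that the last term is at most $\varepsilon$.

The algorithm solves at most one linear program, one Euclidean projection and one semidefinite program. It then makes a bounded number of calls to the Alon–Naor algorithm and a bounded number of passes over $n\times n$ arrays. This proves the claim on running time. ∎

## 5. Discussion and Conclusion

We have identified the leading constant of the error that adversarial corruption forces on BTL estimation over Erdős–Rényi graphs, under the conditions of Theorem 2 and Corollary 1. In both settings, polynomial-time estimators approach the best constant available to any estimator.

Several questions remain open. We have not proved that $V_\lambda$ is continuous. At a possible jump, our bounds place the optimal constant between $V_\lambda(\gamma)$ and its right limit. The closed form in Theorem 2 has no such exception, but it is proved optimal only for log-weights with $L\to\infty$. For the weights themselves we have the variational formula and, when $L\to\infty$, the bounds in Theorem 2(c).

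Our upper bounds hold for every $c>1$, whereas our lower bounds need $c$ to grow as the constant is approached. The exact constant at $np=c\log n$ with fixed $c$ is therefore not determined here. Finally, the leading factor in the running time of Theorem 3 is very large. It would be useful to find an optimal estimator for fixed $L$ that is as simple as (LP).

## References

Agarwal, A., Agarwal, S., Khanna, S., and Patil, P. Rank aggregation from pairwise comparisons in the presence of adversarial corruptions. *ICML*, 2020.

Alon, N. and Naor, A. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

Bădoiu, M. and Clarkson, K. Smaller core-sets for balls. *SODA*, 2003.

Chen, M., Gao, C., and Ren, Z. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.

Chen, Y., Fan, J., Ma, C., and Wang, K. Spectral method and regularized MLE are both optimal for top-K ranking. *Ann. Statist.*, 2019.

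Coja-Oghlan, A., Cooper, C., and Frieze, A. An efficient sparse regularity concept. *SIAM J. Discrete Math.*, 2010.

Datar, A., Rajkumar, A., and Augustine, J. Byzantine spectral ranking. *NeurIPS*, 2022.

Donoho, D. and Liu, R. The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, 1988.

Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 1999.

Huber, P. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.

Jiang, X., Lim, L.-H., Yao, Y., and Ye, Y. Statistical ranking and combinatorial Hodge theory. *Math. Program.*, 2011.

Lee, D., Makur, A., and Singh, J. Entrywise error bounds for spectral ranking with semi-random adversaries. arXiv:2605.23854, 2026.

Lei, J. and Rinaldo, A. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.

Osting, B., Darbon, J., and Osher, S. Statistical ranking using the $\ell^1$-norm on graphs. *Inverse Probl. Imaging*, 2013.

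Suh, C., Tan, V., and Zhao, R. Adversarial top-K ranking. *IEEE Trans. Inf. Theory*, 2017.

Yang, Y., Chen, A., Orecchia, L., and Ma, C. Top-K ranking with a monotone adversary. arXiv:2402.07445, 2024.

Yang, Y. and Ma, C. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
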